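\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=25mm]{geometry}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sZ}{\mathsf{Z}}
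\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\sffamily Sensitivity of Asynchronous Projective Splitting\\
to the Starting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}.
We determine when the solution selected by the asynchronous block-iterative projective splitting method of Combettes and Eckstein has a problem-independent modulus of continuity in the starting point. For exact resolvents, constant proximal parameters $\gamma$ and $1/\gamma$, constant relaxation $\lambda$, and coupling operators of norm at most $\ell>0$, this happens if and only if neither delays nor skipped blocks are allowed and $\lambda(1+\gamma^2\ell^2)\leq2$. The counterexamples ask for a point in the intersection of a half-space and a line in $\RR^4$. We also show that, in general, neither the warping nor the auxiliary sequence can be removed from B\`ui's description of the method as a warped proximal algorithm.

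\bigskip

B\`ui \cite{Bui} proved that the projective splitting method of \cite{CE} is an instance of the warped proximal algorithm of \cite{BC}. We use the latter in the following form; see \cite[Theorem~4.2]{BC} and \cite[Fact~1]{Bui}. Item (i) is the standard inequality for a relaxed projection onto a half-space containing $\zer\sM$.

\begin{fact}\label{f:1}
Let $\sM$ be a maximally monotone operator on a real Hilbert space $\sH$ with $\zer\sM\neq\varnothing$, let $x_0\in\sH$, and let $0<\varepsilon<1$ and $0<\alpha\leq\beta$. Let $(\sK_n)_{n\in\NN}$ be $\alpha$-strongly monotone and $\beta$-Lipschitzian operators on $\sH$, called kernels, and let $(\lambda_n)_{n\in\NN}$ lie in $[\varepsilon,2-\varepsilon]$. Iterate
\begin{equation}\label{e:warp}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{take}\;\widetilde{x}_n\in\sH\\
y_n=(\sK_n+\sM)^{-1}(\sK_n\widetilde{x}_n)\\
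y_n^*=\sK_n\widetilde{x}_n-\sK_ny_n\\
x_{n+1}=x_n-h_ny_n^*,
\end{array}
\right.
\end{array}
\quad\text{where}\quad
h_n=\lambda_n\frac{\max\{0,\scal{x_n-y_n}{y_n^*}\}}{\|y_n^*\|^2}
\end{equation}
if $y_n^*\neq0$, the value of $h_n$ being immaterial otherwise. Then the following hold:
\begin{enumerate}
\item $\|x_{n+1}-z\|^2\leq\|x_n-z\|^2-(2/\lambda_n-1)\|x_{n+1}-x_n\|^2$ for all $z\in\zer\sM$ and $n\in\NN$.
\item If $\widetilde{x}_n-x_n\to0$, then $(x_n)_{n\in\NN}$ converges weakly to a zero of $\sM$.
\end{enumerate}
\end{fact}

Projective splitting addresses the following problem, in which the translation vectors of \cite{Bui,CE} have been absorbed into the operators.

\begin{problem}\label{p:1}
Let $\mathcal H=\bigoplus_{i\in I}\mathcal H_i$ and $\mathcal G=\bigoplus_{k\in K}\mathcal G_k$ be finite direct sums of real Hilbert spaces, let $A_i$ and $B_k$ be maximally monotone operators on $\mathcal H_i$ and $\mathcal G_k$, and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. On $\sH=\mathcal H\oplus\mathcal G$, define
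\begin{equation}
\sA\colon(\xi,v)\mapsto\bigtimes_{i\in I}A_i\xi_i\times\bigtimes_{k\in K}B_k^{-1}v_k
\quad\text{and}\quad
\sS\colon(\xi,v)\mapsto(L^*v,-L\xi).
\end{equation}
The task is to find a point in $\sZ=\zer(\sA+\sS)$, which is assumed to be nonempty.
\end{problem}

The elements of $I$ and $K$ are the primal and dual \emph{blocks}. Given $D$ and $T$ in $\NN$, a \emph{$(D,T)$-schedule} activates at least one primal and one dual block at each iteration. Every block is activated at iteration $0$ and at least once in any $T+1$ consecutive iterations. The schedule also specifies an index $d_j(n)\in\NN\cap[n-D,n]$ if block $j$ is activated at iteration $n$, and sets $d_j(n)=d_j(n-1)$ otherwise. Iteration $n$ is \emph{synchronous} if $d_j(n)=n$ for every $j$.

Let $\gamma>0$, let $\lambda\in\left]0,2\right[$, and set $\sK=\gamma^{-1}\Id-\sS$. With exact resolvents and the parameters $\gamma_{i,n}=\gamma$, $\mu_{k,n}=1/\gamma$, and $\lambda_n=\lambda$, the method of \cite[Algorithm~12]{CE} reads (see the proof of \cite[Corollary~4]{Bui})
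\begin{equation}\label{e:ps}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\widehat{y}_n=(\gamma^{-1}\Id+\sA)^{-1}(\sK x_n)\\
\widehat{a}_n^*=\sK x_n-\gamma^{-1}\widehat{y}_n\\
(y_{j,n},a_{j,n}^*)=(\widehat{y}_{j,d_j(n)},\widehat{a}_{j,d_j(n)}^*)\;\;\text{for every block}\;j\\
y_n^*=a_n^*+\sS y_n\\
x_{n+1}=x_n-h_ny_n^*,
\end{array}
\right.
\end{array}
\end{equation}
with $h_n$ as in \eqref{e:warp}. By \cite{Bui}, this is \eqref{e:warp} with $\sM=\sA+\sS$, $\sK_n=\sK$, and $\widetilde{x}_n-x_n\to0$. At synchronous iterations, $\widetilde{x}_n=x_n$. Thus, once the problem and the schedule are fixed, the iterates converge weakly to a point $\sR x_0\in\sZ$. We call $\sR\colon\sH\to\sZ$ the \emph{limit map}.

The Douglas--Rachford and Chambolle--Pock methods are ordinary proximal point algorithms in suitable variables \cite{EB,HY}, so their limit maps are Lipschitzian. The present note asks how much of this stability survives warping. Corollary~\ref{c:1} shows that the limit maps of \eqref{e:ps} with $\|L\|\leq\ell$ have a common modulus of continuity exactly when $D=T=0$ and $\lambda(1+\gamma^2\ell^2)\leq2$. In particular, however small $\lambda$ and $\ell>0$ are, occasionally skipping one block can destroy every such modulus. Corollary~\ref{c:2} gives the consequences for the representation in \cite{Bui}.

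The synchronous method goes back to \cite{ACS,ES} and was related to warped resolvents in \cite{BC,Gis}. These papers, like \cite{Bui,CE}, study the convergence of a single run. The closest lower bound known to us is that of Attia and Koren \cite{AK}, who showed that Nesterov's accelerated gradient method can amplify an initial error exponentially. They construct an objective function by following two runs at once, and we construct a schedule in that way.

We begin with an abstract stability principle. The ideas of comparing discrete orbits at equal elapsed times and of working with their piecewise linear interpolants come from the theory of evolution equations \cite{Kob,NSV}.

\begin{theorem}\label{t:1}
In Fact~\ref{f:1}, take $\widetilde{x}_n=x_n$ for every $n$ and let $\sR x_0$ be the weak limit of the iterates. Then the following hold:
\begin{enumerate}
\item $\sR$ is continuous in norm.
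\item Suppose that $\lambda_n\equiv\lambda$, that $\sK_n\equiv\sK$ is linear, and that $p\|u\|^2\leq\scal{\sK^{-1}u}{u}\leq q\|u\|^2$ for every $u\in\sH$, where $0<p\leq q\leq2p/\lambda$. Let $x_0$ and $x_0'$ be within distance $1$ of $\zer\sM$ and let $\delta\in\left]0,1\right[$. Then
\begin{equation}\label{e:mod}
\|x_0-x_0'\|\leq\delta\quad\Rightarrow\quad
\|\sR x_0-\sR x_0'\|^2\leq\delta+\frac{4}{\lambda(2-\lambda)\ln(1/\delta)}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Set $u_n=y_n^*\in\sM y_n$ and $w_n=x_n-y_n$. Then $\alpha\|w_n\|\leq\|u_n\|$ and $\scal{w_n}{u_n}\geq\alpha\beta^{-2}\|u_n\|^2$. If we give $h_n$ a fixed positive value when $u_n=0$, then $(h_n)_{n\in\NN}$ lies in a compact subset of $\left]0,+\infty\right[$ which does not depend on $x_0$. Set $t_n=\sum_{j<n}h_j$ and, on the cell $\left[t_n,t_{n+1}\right[$, define
\begin{equation}
(u,w,h)(t)=(u_n,w_n,h_n),\quad s(t)=t-t_n,\quad x(t)=x_n-s(t)u_n.
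\end{equation}
Primes refer to a second run. Since $x(t)=y_n+w(t)-s(t)u(t)$, the monotonicity of $\sM$ gives, almost everywhere,
\begin{equation}
\frac12\frac{d}{dt}\|x-x'\|^2=-\scal{x-x'}{u-u'}\leq F,
\end{equation}
where $F=-\scal{(w-su)-(w'-s'u')}{u-u'}$. By Fact~\ref{f:1}(i), $u$ and $u'$ are square integrable, so $F$ is integrable. Moreover, $x(t)-x'(t)\rightharpoonup\sR x_0-\sR x_0'$ as $t\to+\infty$. Hence
\begin{equation}\label{e:F}
\|\sR x_0-\sR x_0'\|^2\leq\|x_0-x_0'\|^2+2\int_0^{+\infty}F.
\end{equation}

(i): The mean of $\scal{w-su}{u}$ over the $n$th cell is $(1-\lambda_n/2)\scal{w_n}{u_n}\geq\varepsilon\alpha\|u_n\|^2/(2\beta^2)$, and likewise for the second run. The two mixed terms in $F$ are bounded by a constant times $\|u\|\,\|u'\|$. By Young's inequality, $\int F$ is therefore at most a constant times $\int\|u\|^2$. Applying \eqref{e:F} from iteration $n$ onward, we obtain a constant $C$, independent of $n$ and of the runs, such that
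\begin{equation}
\|\sR x_0-\sR x_0'\|^2\leq\|x_n-x_n'\|^2+C\sum_{j\geq n}\|x_{j+1}-x_j\|^2.
\end{equation}
Each map $x_n\mapsto x_{n+1}$ is continuous, because $y_n$ and $u_n$ depend continuously on $x_n$ and $h_n$ is bounded. We conclude by letting $x_0'\to x_0$ and then $n\to+\infty$.

(ii): Set $\theta(u)=\scal{\sK^{-1}u}{u}/\|u\|^2$ and $\theta(0)=p$, and take $h=\lambda\theta(u)\leq2p$. The quadratic form $Q(u)=(\theta(u)-p)\|u\|^2$ is nonnegative. With $\Delta=\|u\|^2-\|u'\|^2$, the identity $w=\sK^{-1}u$ yields
\begin{equation}\label{e:F2}
F=-Q(u-u')+\Big(\frac{s+s'}{2}-p\Big)\|u-u'\|^2+\frac{s-s'}{2}\Delta.
\end{equation}
On a cell of the common refinement of the two partitions, $u-u'$ is constant and one of $s$ and $s'$ starts at $0$. The mean of $s+s'$ on that cell is thus the terminal value of the other one, which is at most $2p$. Hence the middle term in \eqref{e:F2} has a nonpositive integral.

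Next, set $a=\sqrt{\theta(u)-p}$ and $a'=\sqrt{\theta(u')-p}$. The triangle inequality for $\sqrt Q$ and the identity behind Acz\'el's inequality give
\begin{equation}
Q(u-u')\geq(a\|u\|-a'\|u'\|)^2=(a^2-a'^2)\Delta+(a\|u'\|-a'\|u\|)^2\geq\frac{h-h'}{\lambda}\Delta.
\end{equation}
Since $Q\geq0$ and $\lambda<4$, it follows that $Q(u-u')\geq(h-h')\Delta/4$. The function $\overline{s}=s-h/2$ has mean zero on each cell of the first run, and so does $\overline{s}'=s'-h'/2$ on each cell of the second. Therefore
\begin{equation}\label{e:saw}
2\int F\leq\int(\overline{s}-\overline{s}')\Delta=-\int\overline{s}\,\|u'\|^2-\int\overline{s}'\|u\|^2.
\end{equation}
By monotonicity of $\sM$, the map $x_n\mapsto u_n$ is $p$-cocoercive. Thus $-h_n\scal{u_n}{u_{n+1}-u_n}\geq p\|u_{n+1}-u_n\|^2$, and
\begin{equation}
\|u_{n+1}\|^2-\|u_n\|^2\leq(1-2p/h_n)\|u_{n+1}-u_n\|^2\leq0.
\end{equation}
So $\|u\|$ and $\|u'\|$ are nonincreasing. Splitting $\left[t_n,t_{n+1}\right[$ at its midpoint, we see that the integral of $-\overline{s}\,\|u'\|^2$ over it is at most $h_n^2(\|u'(t_n)\|^2-\|u'(t_{n+1})\|^2)/8$. Upon summing and exchanging the roles of the runs, we derive from \eqref{e:F} and \eqref{e:saw} that
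\begin{equation}\label{e:key}
\|\sR x_0-\sR x_0'\|^2\leq\|x_0-x_0'\|^2+\frac{p^2}{2}\big(\|u_0\|^2+\|u_0'\|^2\big).
\end{equation}

Away from $0$, the derivative of $u\mapsto\lambda\theta(u)u$ has norm at most $3\lambda q\leq6p$. As $x_n\mapsto u_n$ is $(1/p)$-Lipschitzian, $x_n\mapsto x_{n+1}$ is $7$-Lipschitzian. In addition, Fact~\ref{f:1}(i) gives $\lambda(2-\lambda)p^2(n+1)\|u_n\|^2\leq1$, and likewise for $u_n'$. Applying \eqref{e:key} from iteration $n$ onward, we get
\begin{equation}
\|\sR x_0-\sR x_0'\|^2\leq49^n\delta^2+\frac{1}{\lambda(2-\lambda)(n+1)}.
\end{equation}
The choice $n=\lfloor\ln(1/\delta)/4\rfloor$ yields \eqref{e:mod}.
\end{proof}

Our lower bounds use the following instances of Problem~\ref{p:1}, with $\gamma=1$.

\begin{problem}\label{p:2}
Let $r\in\left]0,1\right[$, $\sigma>0$, and $\chi\in\left]0,+\infty\right]$, and set $(\sigma_1,\sigma_2,\sigma_3)=(r,\sigma,r^2)$. The problem $P(r,\sigma,\chi)$ is to
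\begin{equation}
\text{find}\;\;\xi\in\RR^4\;\;\text{such that}\;\;\xi_1+\xi_3-\xi_4\leq\chi\;\;\text{and}\;\;\sigma_k\xi_k=0\;\;(k=1,2,3).
\end{equation}
There is one primal block, whose operator is the normal cone to the set defined by the inequality. There are three scalar dual blocks, with $B_k^{-1}=0$, and $L\xi=(\sigma_k\xi_k)_{1\leq k\leq3}$.
\end{problem}

We identify $(\xi,v)$ with $x=(z_1,z_2,z_3,b)\in\mathbb C^3\times\RR$, where $z_k=\xi_k+\ii v_k$ and $b=\xi_4$. Then $\sS$ multiplies $z_k$ by $-\ii\sigma_k$ and annihilates $b$, and $\sZ=\{(0,0,0,b)\mid b\geq-\chi\}$. Set
\begin{equation}
e=(1,0,1,-1)\quad\text{and}\quad\nu_n=\max\{0,\scal{\sK x_n}{e}-\chi\}/3.
\end{equation}
Then $\widehat{a}_n^*=\nu_ne$. At a synchronous iteration, $w_n=x_n-y_n=\sS x_n+\nu_ne$ and $y_n^*=\sK w_n$. Hence
\begin{equation}\label{e:sync}
\begin{cases}
z_{k,n+1}=\zeta_k(h_n)z_{k,n}-h_n\nu_n(1+\ii\sigma_k)e_k,\quad\text{where}\;\;\zeta_k(h)=1+\ii h\sigma_k-h\sigma_k^2\\
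b_{n+1}=b_n+h_n\nu_n\\
h_n=\lambda\|w_n\|^2/(\|w_n\|^2+\|\sS w_n\|^2),
\end{cases}
\end{equation}
where we take $h_n=\lambda$ if $w_n=0$.

From now on, the constants in $O(\cdot)$ depend only on $\lambda$, whereas the meaning of ``$r$ small'' may depend on all the parameters fixed beforehand. For $r$ small, $|\zeta_1|\leq1$ and $|\zeta_3|\leq1$ on $[0,\lambda]$. Furthermore, for $h\in[0,2]$,
\begin{equation}\label{e:zeta}
\zeta_1(h)=\exp\big(\ii hr-h(1-h/2)r^2+O(hr^3)\big),\quad
\zeta_3(h)=\exp\big(\ii hr^2+O(hr^4)\big).
\end{equation}
A run with $\chi=+\infty$ is called \emph{free}. To every run we attach the quantities
\begin{equation}
\tau_n=r^2\sum_{j<n}h_j\quad\text{and}\quad E_n=|z_{1,n}|\exp(\kappa\tau_n),\quad\text{where}\;\;\kappa=1-\lambda/2.
\end{equation}
Whenever $z_{1,n+1}=\zeta_1(h_n)z_{1,n}\neq0$ and $h_n\leq2$, \eqref{e:zeta} gives
\begin{equation}\label{e:E}
\ln E_{n+1}-\ln E_n=-r^2h_n(\lambda-h_n)/2+O(h_nr^3).
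\end{equation}

All free runs with $b_0=0$ converge to $0$. The next lemma shows that a well-placed half-space turns a difference between their values of $E_n$ into a difference between limits. The coordinate $z_3$ serves as a clock.

\begin{lemma}\label{l:1}
Let $\vartheta>0$ and let $r$ be small in terms of $\lambda$ and $\vartheta$. Take a schedule which is synchronous from some iteration $N$ onward, and in which $d_j(n)=n$ for every $n$ if $j$ is the primal block or the third dual block. Suppose that two free runs $(x_n)_{n\in\NN}$ and $(x_n')_{n\in\NN}$ under this schedule satisfy the following:
\begin{enumerate}
\item In both runs, $z_{3,0}=-\ii$, $b_0=0$, $\tau_N\leq1/2$, and, for $n\leq N$, $h_n\leq2$ and $0<|z_{1,n}|\leq1/4$.
\item $\sigma=r$ or $z_{2,N}=0$.
\item $E_N\geq E_N'+\vartheta$.
\end{enumerate}
Then, for some $\chi\in[1,2]$, the limit map of $P(r,\sigma,\chi)$ satisfies $\sR x_0'=0$ and $\|\sR x_0\|\geq\lambda\vartheta/320$.
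\end{lemma}
\begin{proof}
Set $\Gamma(E)=\max_{\tau\geq0}(E\exp(-\kappa\tau)+\sin\tau)$. For $0<E\leq1/2$, the maximum is attained in $[1,\pi/2]$, since $\cos1>1/2$. By (i), $E_N\leq1/2$. Hence $\Gamma(E_N)-\Gamma(E_N')\geq\vartheta\exp(-\pi/2)\geq\vartheta/5$. We take
\begin{equation}
\chi=\Gamma(E_N')+\vartheta/10\in[1,2].
\end{equation}
A run for $P(r,\sigma,\chi)$ coincides with the free run as long as $\scal{\sK x_n}{e}\leq\chi$. By \eqref{e:zeta}, both free runs satisfy
\begin{equation}\label{e:clock}
\tau_n\leq2\quad\Rightarrow\quad
\begin{cases}
z_{3,n}=-\ii\exp(\ii\tau_n)+O(r^2)\\
\scal{\sK x_n}{e}=\re z_{1,n}+\sin\tau_n+O(r).
\end{cases}
\end{equation}
For $n\leq N$, the last quantity is at most $3/4+O(r)<\chi$. So the constraint affects neither run up to iteration $N$.

Consider the second free run for $n\geq N$. As $h_n'\leq\lambda$, \eqref{e:E} gives $E_n'\leq E_N'+O(r)$ while $\tau_n'\leq2$. For these indices, \eqref{e:clock} yields $\scal{\sK x_n'}{e}\leq\Gamma(E_N')+O(r)$. Moreover, $|z_{1,n}'|$ and $|z_{3,n}'|$ are nonincreasing. If $\tau_n'>2$, comparison with an earlier index $j$ such that $\tau_j'\in[\pi/2,2]$ therefore gives
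\begin{equation}
\scal{\sK x_n'}{e}\leq E_N'\exp(-\kappa\pi/2)+1+O(r)\leq\Gamma(E_N')+O(r).
\end{equation}
Thus the constraint never affects the second run, $b_n'\equiv0$, and $\sR x_0'=0$.

Now let $(x_n)_{n\in\NN}$ denote the constrained run from $x_0$ and let $n\geq N$. By \eqref{e:sync}, $b_n$ increases to $b=\sum_{j\geq N}h_j\nu_j=\|\sR x_0\|$. Since $e_2=0$, (ii) implies that $\|\sS w_n\|\leq r\|w_n\|$, so $\lambda/(1+r^2)\leq h_n\leq\lambda$. For $k\in\{1,3\}$, \eqref{e:sync} shows that $z_{k,n}$ is within $\sqrt2\,b$ of $z_{k,N}\prod_{N\leq j<n}\zeta_k(h_j)$. If $\tau_n\leq2$, these two products are, by \eqref{e:zeta},
\begin{equation}
E_N\exp\big(\ii(\phi+\tau_n/r)-\kappa\tau_n\big)+O(r)\quad\text{and}\quad-\ii\exp(\ii\tau_n)+O(r^2),
\end{equation}
where $\phi\in\RR$ does not depend on $n$. Let $\tau^*\in[1,\pi/2]$ attain $\Gamma(E_N)$. Since $\tau_n\to+\infty$ with increments at most $2r^2$, there exists $n\geq N$ such that $\tau_n=\tau^*+O(r)$ and $\phi+\tau_n/r$ is within $2r$ of $2\pi\mathbb Z$. For this $n$,
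\begin{equation}
6b/\lambda\geq3\nu_n\geq\scal{\sK x_n}{e}-\chi\geq\Gamma(E_N)-\chi-5b-O(r)\geq\vartheta/20-5b.
\end{equation}
Hence $b\geq\lambda\vartheta/320$.
\end{proof}

For $k\in\{1,2\}$, iteration $n$ is a \emph{$k$-lag} if $d_j(n)=n-1$ for the $k$th dual block and $d_j(n)=n$ for every other block. Given an integer $m\geq2$, a schedule is \emph{$m$-sparse} if every iteration is synchronous, except that iterations $m,2m,\ldots$ may be lags. A lag can be produced either by delaying the block or by skipping it. An $m$-sparse schedule can thus be realized as a $(D,T)$-schedule whenever $D+T\geq1$.

\begin{theorem}\label{t:2}
Let $\gamma=1$ and $\lambda\in\left]0,2\right[$. Then the following hold:
\begin{enumerate}
\item Let $\ell>0$ satisfy $\lambda(1+\ell^2)>2$ and let every iteration be synchronous. There exists $c>0$ such that, for every small $r$, there are $\chi\in[1,2]$ and points $x_0$ and $x_0'$ of norm at most $2$ for which the limit map of $P(r,\ell,\chi)$ satisfies
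\begin{equation}
\|x_0-x_0'\|\leq\exp(-c/r^2)\quad\text{and}\quad\|\sR x_0-\sR x_0'\|\geq c.
\end{equation}
\item Let $m\geq2$ be an integer. There exist $c>0$ and a single $m$-sparse schedule such that, for arbitrarily small values of $r$, there are $\chi\in[1,2]$ and points $x_0$ and $x_0'$ of norm at most $2$ for which the limit map of $P(r,r,\chi)$ satisfies
\begin{equation}
\|x_0-x_0'\|\leq2r^{1/3}\quad\text{and}\quad\|\sR x_0-\sR x_0'\|\geq c.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i): The idea is that $z_2$ grows until it forces the step length down, much as in the edge of stability phenomenon of \cite{Coh}. Since $\zeta_2$ does not vanish, $g=\ln|\zeta_2|$ has a Lipschitz constant $\Lambda>0$ on $[0,\lambda]$. Furthermore, $|\zeta_2(\lambda)|^2=1+\lambda\ell^2(\lambda(1+\ell^2)-2)$, so $g(\lambda)>0$. Set $N=\lfloor1/(4r^2)\rfloor$ and $\delta=2\exp(-Ng(\lambda)/2)$, and consider the free runs from
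\begin{equation}
x_0=(1/4,0,-\ii,0)\quad\text{and}\quad x_0'=(1/4,\delta,-\ii,0).
\end{equation}
Conditions (i) and (ii) of Lemma~\ref{l:1} hold. In the first run $h_n=\lambda+O(r^2)$, so \eqref{e:E} gives $E_N=1/4+O(r)$. In the second, Fact~\ref{f:1}(i) gives $|z_{2,N}'|\leq\|x_0'\|\leq2$, whence
\begin{equation}
\frac{Ng(\lambda)}{2}=\ln\frac{2}{\delta}\geq\sum_{n<N}g(h_n')\geq Ng(\lambda)-\Lambda\sum_{n<N}(\lambda-h_n').
\end{equation}
As $h_n'\geq\lambda/(1+\ell^2)$, we infer from \eqref{e:E} that
\begin{equation}
\ln(4E_N')\leq-\frac{\lambda g(\lambda)}{16\Lambda(1+\ell^2)}+O(r).
\end{equation}
Lemma~\ref{l:1} therefore applies with some $\vartheta$ independent of $r$.

(ii): The effect of a lag depends on the phase of the run. We use this first to drive two runs a quarter of a turn apart, and then to hold them there while $E_n/E_n'$ grows. Let $\eta>0$ be small in terms of $\lambda$. Fix the first $n_0\geq1$ iterations of an arbitrary $m$-sparse schedule, let $r$ be small in terms of $(\lambda,\eta,m,n_0)$, and set $N=\lfloor\eta^3/r^2\rfloor$.

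\emph{Step 1: The effect of a lag.}
Consider a free run with $\|x_0\|\leq2$ under an $m$-sparse schedule. At synchronous iterations, $h_n=\lambda+O(r^2)$. Suppose that iteration $n$ is a $k$-lag and that $\rho_n^2=|z_{1,n}|^2+|z_{2,n}|^2\geq1/4$. Then $a_n^*=0$ and $y_n=\sK x_n+f$, where only the $k$th coordinate of $f$ can be nonzero. Iteration $n-1$ is synchronous, so this coordinate is
\begin{equation}
f_k=\ii\im\big((1+\ii r)(z_{k,n-1}-z_{k,n})\big)=-\ii\lambda r\re z_{k,n}+O(r^2|z_{k,n}|).
\end{equation}
We have $x_n-y_n=\sS x_n-f$ and $y_n^*=\sS\sK x_n+\sS f=\sS x_n+O(r^2)$. Thus
\begin{equation}
\|y_n^*\|^2=r^2\rho_n^2+O(r^3),\quad
\scal{x_n-y_n}{y_n^*}=r^2\big(\rho_n^2-\lambda(\re z_{k,n})^2\big)+O(r^3).
\end{equation}
Consequently,
\begin{equation}\label{e:lag}
\begin{cases}
h_n=\lambda\max\{0,1-\lambda(\re z_{k,n})^2/\rho_n^2\}+O(r)\in[0,2]\\
z_{k,n+1}=\zeta_k(h_n)z_{k,n}+\lambda h_nr^2\re z_{k,n}+O(r^3|z_{k,n}|)\\
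z_{j,n+1}=\zeta_j(h_n)z_{j,n}\quad(j\neq k).
\end{cases}
\end{equation}

Now start at $(\eta\exp(\ii\varphi_0),\ii\exp(\ii\varphi_0),-\ii,0)$ and set $\varphi_n=\varphi_0+\tau_n/r$. While $\rho_n\geq1/2$, every iteration multiplies each of $z_1$ and $z_2$ by $\exp(\ii h_nr+O(r^2))$. By induction, for $n\leq N$, we have $\rho_n\geq1/2$ and
\begin{equation}\label{e:phase}
z_{1,n}=\eta\exp\big(\ii\varphi_n+O(nr^2)\big),\quad z_{2,n}=\ii\exp\big(\ii\varphi_n+O(nr^2)\big).
\end{equation}
In particular, condition (i) of Lemma~\ref{l:1} holds and $E_N\geq\eta/2$. Substituting in \eqref{e:lag}, we obtain for $n<N$
\begin{equation}\label{e:h}
\lambda-h_n=
\begin{cases}
O(r^2)&\text{at a synchronous iteration}\\
\lambda^2\eta^2(1+\eta^2)^{-1}\cos^2\varphi_n+O(r+nr^2)&\text{at a $1$-lag}\\
\lambda\min\{1,\lambda\sin^2\varphi_n\}+O(\eta^2)&\text{at a $2$-lag}.
\end{cases}
\end{equation}
At a $1$-lag, \eqref{e:lag} adds $\lambda h_nr^2(\re z_{1,n})^2/|z_{1,n}|^2+O(r^3)$ to the right-hand side of \eqref{e:E}. Therefore
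\begin{equation}\label{e:gain}
\ln E_{n+1}-\ln E_n=
\begin{cases}
O(r^3)&\text{at a synchronous iteration}\\
r^2\big(\lambda^2\cos^2\varphi_n+O(\eta^2)\big)&\text{at a $1$-lag}\\
O(r^2)&\text{at a $2$-lag}.
\end{cases}
\end{equation}

\emph{Step 2: The schedule.}
Take two such runs, with $\varphi_0=0$ and $\varphi_0'=r^{1/3}$. Then $\|x_0-x_0'\|\leq2r^{1/3}$. Set $\psi_n=\varphi_n'-\varphi_n$, so that
\begin{equation}\label{e:psi}
\psi_{n+1}-\psi_n=r(h_n'-h_n),\quad
\cos^2\varphi_n-\cos^2\varphi_n'=\sin\psi_n\sin(\varphi_n+\varphi_n').
\end{equation}
Call $n\in\left[n_0,N\right[$ \emph{eligible} if $m$ divides $n$ and $\sin(\varphi_n+\varphi_n')\geq1/2$. We extend the schedule recursively, in the same way for both runs. An eligible iteration is a $1$-lag if $\psi_n\leq\pi/2$ and a $2$-lag otherwise. All other iterations $n\geq n_0$ are synchronous.

Between consecutive multiples of $m$ in $[0,N]$, the angle $\varphi_n+\varphi_n'$ increases by an amount in $[\lambda mr/2,4mr]$. A full turn of this angle within $\left[n_0,N\right[$ thus takes $O(1/r)$ iterations and contains at least $1/(4mr)$ eligible ones. Hence there is $c_0>0$, depending only on $\lambda$ and $m$, such that any $J\geq r^{-5/4}$ consecutive integers in $\left[n_0,N\right[$ include at least $c_0J$ eligible ones. By \eqref{e:h}, the absolute changes of $\psi_n$ at the synchronous iterations $n<N$ sum to $O(r)$.

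\emph{Step 3: Separating the phases.}
Let $n_1$ be the first index such that $\psi_{n_1}>\pi/2$. We claim that $n_1$ exists and $n_1\leq r^{-3/2}$. Note that $\psi_{n_0}=r^{1/3}+O(n_0r)$. If $n\leq r^{-3/2}$ is eligible and $r^{1/3}/2\leq\psi_n\leq\pi/2$, then \eqref{e:h} and \eqref{e:psi} give
\begin{equation}
\psi_{n+1}-\psi_n\geq r\big(\tfrac14\lambda^2\eta^2\sin\psi_n-O(r^{1/2})\big)\geq\lambda^2\eta^2r^{4/3}/20.
\end{equation}
If the claim failed, induction would give $r^{1/3}/2\leq\psi_n\leq\pi/2$ for $n_0\leq n\leq r^{-3/2}$. The eligible iterations in this range would then increase $\psi_n$ by at least $c_0\lambda^2\eta^2r^{-1/6}/40$ in total, which is impossible for $r$ small.

\emph{Step 4: Separating the amplitudes.}
Let $n$ be eligible and suppose that $|\psi_n-\pi/2|\leq\sqrt r$. Then $\sin^2\varphi_n+\sin^2\varphi_n'=1+O(\sqrt r)$, and \eqref{e:psi} yields
\begin{equation}\label{e:quarter}
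\sin^2\varphi_n\leq1/4+O(\sqrt r)\quad\text{and}\quad\sin^2\varphi_n'\geq3/4-O(\sqrt r).
\end{equation}
Since $r+nr^2=O(\eta^3)$ and $\min\{1,3\lambda/4\}-\lambda/4\geq\lambda/4$, it follows from \eqref{e:h} that
\begin{equation}\label{e:slide}
\psi_{n+1}-\psi_n\in
\begin{cases}
[0,2\lambda^2\eta^2r]&\text{at a $1$-lag}\\
[-2r,-\lambda^2r/5]&\text{at a $2$-lag}.
\end{cases}
\end{equation}
In both cases, $|\psi_{n+1}-\pi/2|\leq\max\{|\psi_n-\pi/2|,2r\}$. As $|\psi_{n_1}-\pi/2|\leq2r$, induction shows that $\psi_n=\pi/2+O(r)$ for $n_1\leq n\leq N$.

Let $N_k$ be the number of $k$-lags in $\left[n_1,N\right[$. Summing \eqref{e:slide} gives $N_2\leq10\eta^2N_1+O(1)$, while Step~2 gives $N_1+N_2\geq c_0(N-n_1)$. Hence $N_1\geq c_0N/2$. We now sum \eqref{e:gain} for both runs, noting that $E_0=E_0'$. The iterations before $n_1$ and the synchronous ones contribute $O(\sqrt r)$. In view of \eqref{e:quarter},
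\begin{equation}
\ln\frac{E_N}{E_N'}\geq r^2N_1\Big(\frac{\lambda^2}{2}-O(\eta^2)\Big)-O(r^2N_2)-O(\sqrt r)\geq\frac{c_0\lambda^2\eta^3}{8}.
\end{equation}
Since $E_N'\geq\eta/2$, Lemma~\ref{l:1} applies with $\vartheta=c_0\lambda^2\eta^4/16$. It provides $\chi\in[1,2]$ such that $\|\sR x_0-\sR x_0'\|\geq3c$, where $c=\lambda\vartheta/960$ depends only on $\lambda$ and $m$.

\emph{Step 5: A single schedule.}
The two constrained runs converge in norm. So there is $n_0'>n_0$ at which both are within distance $c$ of their limits, which lie in $\sZ$. By Fact~\ref{f:1}(i), they remain within distance $c$ of these two points however the schedule is changed from iteration $n_0'$ onward. Their limits are then still at distance at least $c$. We freeze the first $n_0'$ iterations and repeat the construction with $n_0'$ in place of $n_0$ and a value of $r$ at most half the previous one. Continuing indefinitely produces the required schedule.
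\end{proof}

We can now state the classification.

\begin{corollary}\label{c:1}
Let $\gamma>0$, $\ell>0$, $\lambda\in\left]0,2\right[$, $D\in\NN$, and $T\in\NN$. Consider the limit maps of \eqref{e:ps} for all instances of Problem~\ref{p:1} with $\|L\|\leq\ell$ and all $(D,T)$-schedules. Let $\omega(\delta)$ be the supremum of $\|\sR x-\sR x'\|$ over these maps and over the points $x$ and $x'$ within distance $1$ of $\sZ$ such that $\|x-x'\|\leq\delta$. Then the following are equivalent:
\begin{enumerate}
\item $\omega(\delta)\to0$ as $\delta\downarrow0$.
\item Each of these limit maps is uniformly continuous on bounded sets.
\item $D=T=0$ and $\lambda(1+\gamma^2\ell^2)\leq2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Replacing $(\sA,L,\gamma)$ by $(\gamma\sA,\gamma L,1)$ leaves the iterates unchanged, so we assume that $\gamma=1$.

(iii)$\Rightarrow$(i): If $u=\sK w$, then $\scal{\sK^{-1}u}{u}=\|w\|^2$ and $\|u\|^2=\|w\|^2+\|\sS w\|^2$. Since $\|\sS\|=\|L\|$, Theorem~\ref{t:1}(ii) applies with $p=1/(1+\ell^2)$ and $q=1$.

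(i)$\Rightarrow$(ii): Given $\rho>0$, replacing $\sA$ by $\rho^{-1}\sA(\rho\,\cdot)$ divides the runs and $\sZ$ by $\rho$. Any bounded set can thus be brought within distance $1$ of $\sZ$.

(ii)$\Rightarrow$(iii): Suppose that (iii) fails. Theorem~\ref{t:2} supplies one $(D,T)$-schedule and a sequence of instances of Problem~\ref{p:2} with $\|L\|\leq\ell$. They come with pairs of points of norm at most $2$, whose distances tend to $0$ and whose limits are at distance at least $c>0$. Form the Hilbert direct sum of these instances block by block. It has one primal block $\ell^2(\NN;\RR^4)$, carrying the normal cone to the product of the half-spaces, and three dual blocks $\ell^2(\NN)$. Since $0$ solves every instance, a run started in one summand stays there and reproduces the run of that instance. The limit map is therefore not uniformly continuous on the ball of radius $2$.
\end{proof}

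In the synchronous case, Theorem~\ref{t:1}(i) guarantees continuity at least. This too can be lost through a single delay.

\begin{example}\label{x:1}
Let $\gamma=1$ and $\lambda=3/2$. Consider the problem of finding $\xi\in\RR^2$ such that $\xi_1-\xi_2\leq1$ and $\sqrt2\,\xi_1=0$, modeled as in Problem~\ref{p:2}. Let every iteration be synchronous, except that at iteration $1$ the dual block uses the data of iteration $0$. Then $\sR$ is discontinuous.
\end{example}
\begin{proof}
Write $x_n=(z_n,b_n)\in\mathbb C\times\RR$ and $Y_n=(1+\ii\sqrt2)z_n$. As in \eqref{e:sync}, $(b_n)_{n\in\NN}$ is nondecreasing and the constraint intervenes exactly when $\re Y_n-b_n>1$. If it does not intervene, a synchronous iteration has $h_n=1/2$ and multiplies $Y_n$ by $\ii/\sqrt2$. Start with $b_0=0$ and $Y_0=-4-\ii\delta$, where $\delta\geq0$ is small. Then $Y_1=(\delta-4\ii)/\sqrt2$ and
\begin{equation}
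y_1=(\re Y_1+\ii\im Y_0,0)=\delta(1/\sqrt2-\ii,0),\quad y_1^*=\sS y_1=-\delta(\sqrt2+\ii,0).
\end{equation}
If $\delta=0$, then $x_2=x_1$ and $Y_3=2$. Hence $b_4>0$ and $\sR x_0\neq0$.

As $\delta\downarrow0$, we have $y_1\to0$ and $z_1\to-(2\sqrt2/3)(\sqrt2+\ii)$, which points in the direction of $y_1^*$. Thus $z_2-(1-\lambda)z_1\to0$, so that $Y_2\to\ii\sqrt2$, $Y_3\to-1$, and $|Y_4|\to1/\sqrt2$. For small $\delta>0$ the constraint therefore never intervenes, and $\sR x_0=0$.
\end{proof}

Relaxed resolvents are nonexpansive. The first item below thus shows that the word ``warped'' cannot be deleted from the result of \cite{Bui}, even after a change of space and of variables. The second shows that the auxiliary sequence $(\widetilde{x}_n)_{n\in\NN}$ cannot be dispensed with, even if nonlinear and iteration-dependent kernels are used, provided that they do not depend on the starting point.

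\begin{corollary}\label{c:2}
The following hold:
\begin{enumerate}
\item Suppose that condition {\rm(iii)} of Corollary~\ref{c:1} fails. Then, for one of the limit maps $\sR$ considered there, there exist no Hilbert space $\mathsf X$, nonexpansive operators $(\mathsf T_n)_{n\in\NN}$ on $\mathsf X$, and uniformly continuous maps $\mathsf W\colon\sH\to\mathsf X$ and $\mathsf V\colon\mathsf X\to\sH$ such that $\mathsf V(\mathsf T_n\cdots\mathsf T_0\mathsf Wx)\rightharpoonup\sR x$ for every $x\in\sH$.
\item The limit map of Example~\ref{x:1} is not of the form $\mathsf V\circ\sR_0\circ\mathsf W$, where $\mathsf V$ and $\mathsf W$ are continuous and $\sR_0$ is the limit map, in any Hilbert space, of an instance of Fact~\ref{f:1} with $\widetilde{x}_n\equiv x_n$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): The maps $\mathsf V\circ\mathsf T_n\circ\cdots\circ\mathsf T_0\circ\mathsf W$ would be uniformly equicontinuous. By weak lower semicontinuity of the norm, $\sR$ would be uniformly continuous. Corollary~\ref{c:1} provides a limit map which is not.

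(ii): Such a composition is continuous by Theorem~\ref{t:1}(i).
\end{proof}

\begin{remark}
For $\lambda=1$, the inequality in Corollary~\ref{c:1}(iii) reads $\gamma\ell\leq1$. A bound on $\|L\|$, which projective splitting does not need in order to converge, is thus needed for the worst-case stability of its limit. The strongly convergent method \cite[Algorithm~14]{CE} is not affected, as its limit map is the projector onto $\sZ$. The schedule in Theorem~\ref{t:2}(ii) is tailored to the examples, and we make no claim about periodic or random schedules. For constant proximal parameters other than $\gamma$ and $1/\gamma$, Theorem~\ref{t:1}(ii) gives a sufficient condition in the synchronous case, whose necessity we have not established.
\end{remark}

\end{document}
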